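# Optimal Design and Sample Size for Own-Treatment Effects in Two-Stage Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage randomized experiment, treated and control units of the same cluster have different numbers of treated peers, so the usual direct effects absorb part of the spillover. The standard remedy is to randomize units independently. We ask which design is best for the effect of a unit's own treatment, with all other treatments held fixed. When effects are homogeneous and outcomes are positively correlated within clusters, the optimal two-stage design is unique and explicit. Each cluster's treatment probability is drawn from a beta distribution, chosen to make the covariance matrix of the assignments proportional to the square root of that of the outcomes. The resulting test is valid under arbitrary interference within clusters, and no design and test need asymptotically fewer clusters. The design improves on independent randomization for both direct and spillover effects, and it is within an explicit factor of optimal under heterogeneous effects. We also determine how many treatment assignment mechanisms an efficient experiment needs.

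**Keywords:** beta-binomial distribution, interference between units, optimal design, randomized saturation, statistical power

## 1 Introduction

A two-stage randomized experiment first decides how many units of each cluster to treat and then selects those units at random (Hudgens and Halloran, 2008). Jiang, Imai, and Malani (2023), hereafter JIM, develop inference and power analysis for this design with any number of assignment mechanisms. They summarize the direct effects by a marginal direct effect, whose weights are set by the design. They also find that spreading out the treated proportions helps to detect spillovers but costs precision for the direct effect.

These direct effects can be nonzero even if nobody responds to their own treatment (VanderWeele and Tchetgen Tchetgen, 2011; Sävje, Aronow, and Hudgens, 2021). They can also have the wrong sign (Eck, Morozova, and Crawford, 2022; see also Leung, 2024). The problem disappears under Bernoulli randomization, which assigns units independently (see also Owusu and Avila Márquez, 2026). However, Bernoulli randomization gives up the precision of within-cluster comparisons.

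We therefore ask the following question. Among all designs, and all marginal effects that are free of spillovers, which pair requires the fewest clusters? The answer is to make assignments *positively* correlated within clusters, according to a Pólya urn. This is the opposite of blocking.

We make four contributions. First, we show that Pólya designs are the only positively correlated two-stage designs under which the linear-in-means regression isolates the effect of own treatment. Second, we find the optimal design in closed form. Its sample size is also necessary for every other design and test, including sequential designs. Third, we derive the efficiency frontier between direct and spillover effects. Bernoulli randomization is not on it. Fourth, we give the limiting efficiency of the best design with $m$ mechanisms. For clusters of size $n$, the transition from zero to full efficiency occurs when $m$ is of order $\sqrt n$.

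The closest work is on optimal saturation designs. Hirano and Hahn (2010), Baird et al. (2018), and Cruces, Tortarolo, and Vazquez-Bare (2025) optimize regression slopes or contrasts indexed by saturation. Borusyak, Hull, and Munro (2026) optimize over all designs in a linear exposure model, and obtain an optimal within-group correlation for leave-out averages. In a linear model only the first two moments of the design matter, and our lower bounds use classical calculations of that kind (Pukelsheim, 1993). What is new here is that exactly one design attains the linear-model bound with an estimator that needs no model for the spillovers.

Several ingredients are also known. Vazquez-Bare (2023) identifies the direct effect at each number of treated peers and ranks designs by convergence rates. Offer-Westort and Dimmery (2021) use Dirichlet-multinomial assignment to estimate global effects. The characterization of the Pólya urn by linear prediction is classical (Diaconis and Ylvisaker, 1979; Zabell, 1982).

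Section 2 gives a motivating example, and Section 3 defines the design and the causal quantities. Section 4 presents the results, which Section 5 illustrates numerically. Section 6 concludes. The Supplementary Appendix contains the proofs.

## 2 A Motivating Example

JIM analyze a health insurance experiment in 436 Indian villages, with about 19 sampled households per village. Villages were assigned treated proportions of 50%, 70%, or 90%. Hospital crowding is one possible channel of spillover.

Consider a hypothetical version with 20 households per village. Suppose that insurance does nothing for the insured household, but each insured neighbor lowers its hospitalization rate by one percentage point. A treated household has one fewer treated neighbor than a control household in the same village. The direct effect of Hudgens and Halloran is therefore $+1$ percentage point at every saturation, and so is the marginal direct effect.

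Removing this artifact requires comparisons across villages with different numbers of treated households. Such comparisons are noisy, because the intracluster correlation reported by JIM is as high as 0.42. Our design problem is to minimize this noise.

## 3 Experimental Design and Causal Quantities of Interest

### 3.1 Assumptions

There are $J$ clusters of size $n\ge2$. Section 4.4 discusses unequal sizes. Let $\mathbf Z_j=(Z_{1j},\dots,Z_{nj})^\top$ be the binary assignments in cluster $j$. Write $K_j=\sum_iZ_{ij}$ for the number of treated units and $S_{ij}=K_j-Z_{ij}$ for the number of treated peers of unit $i$. Potential outcomes are fixed.

**Assumption 1 (Two-Stage Randomization).** Independently across clusters, $K_j$ is drawn from a distribution $q=(q_0,\dots,q_n)$, and a uniformly chosen set of $K_j$ units is treated.

We call the rule that treats $k$ units mechanism $k$. Conditional on the number of clusters under each mechanism, this is JIM's design, except that we allow $k=0$ and $k=n$. Let $p=\Pr(Z_{ij}=1)$, and let $\lambda$ be the correlation between two assignments in the same cluster.

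**Assumption 2 (No Interference Between Clusters).** The potential outcome $Y_{ij}(\mathbf z)$ depends only on the assignment $\mathbf z\in\{0,1\}^n$ of cluster $j$.

We do not assume stratified interference. Let $\widehat Y_j(z)$ be the mean observed outcome of the units with treatment $z$ in cluster $j$. Let $\widehat Y(z,k)$ be its average over the clusters with $K_j=k$, set to zero if there are none. The population counterpart is
$$\overline Y(z,k)=\frac1J\sum_{j=1}^J\mathbb E\{\widehat Y_j(z)\mid K_j=k\}.$$
Terms involving the empty cells $(z,k)=(1,0)$ and $(0,n)$ are omitted throughout.

### 3.2 Own-treatment effect

The unit-level effect of own treatment is $Y_{ij}(1,\mathbf z_{-i})-Y_{ij}(0,\mathbf z_{-i})$. Its average over all units, and over all $\mathbf z_{-i}$ with $s$ treated peers, is $\overline Y(1,s+1)-\overline Y(0,s)$. For a probability vector $\nu=(\nu_0,\dots,\nu_{n-1})$, define the marginal own-treatment effect
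$$\mathrm{OTE}(\nu)=\sum_{s=0}^{n-1}\nu_s\{\overline Y(1,s+1)-\overline Y(0,s)\}.$$
We write $\mathrm{OTE}_j$ for the same quantity within cluster $j$. For comparison, JIM's marginal direct effect is $\sum_kq_k\{\overline Y(1,k)-\overline Y(0,k)\}$.

The OTE is a convex combination of unit-level effects. It vanishes when they all vanish, shares their sign when they have a common sign, and does not depend on $\nu$ when they are constant.

We say that $q$ *supports* $\nu$ if $q_sq_{s+1}>0$ whenever $\nu_s>0$, and we set $\nu_{-1}=\nu_n=0$. As with JIM's marginal effect, the weights will be chosen together with the design.

### 3.3 Peer-treatment effect

Treating one unit also changes the total outcome of its peers. Averaging this change in the same way gives
$$\mathrm{PTE}(\nu)=\sum_{s=0}^{n-1}\nu_s\Big[s\{\overline Y(1,s+1)-\overline Y(1,s)\}+(n-1-s)\{\overline Y(0,s+1)-\overline Y(0,s)\}\Big].$$
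For binomial $\nu$, the OTE and PTE are the direct and indirect effects of Hu, Li, and Wager (2022) under Bernoulli randomization.

## 4 Optimal Design of Two-Stage Randomized Experiments

### 4.1 Unbiased estimation and variance

Suppose that $q$ supports $\nu$, and define the weights
$$W_{ij}=\begin{cases}\nu_{K_j-1}/(K_j\,q_{K_j}),&Z_{ij}=1,\\ -\nu_{K_j}/\{(n-K_j)\,q_{K_j}\},&Z_{ij}=0.\end{cases}\tag{1}$$
For a working model $f(z,k)$ of the mean outcome, the usual augmented weighting score is
$$T_j(f)=\sum_s\nu_s\{f(1,s+1)-f(0,s)\}+\sum_{i=1}^nW_{ij}\{Y_{ij}-f(Z_{ij},K_j)\}.$$
Given a fitted model $\hat f$, let $\widehat{\mathrm{OTE}}$ and $\widehat V$ be the sample mean and sample variance of the $T_j(\hat f)$. The choice $\hat f=\widehat Y$ gives the plug-in estimator $\sum_s\nu_s\{\widehat Y(1,s+1)-\widehat Y(0,s)\}$. A linear fit can be used when some mechanisms are rare.

Let $\Omega_k$ be the covariance matrix of $(\widehat Y_j(1),\widehat Y_j(0))$ when a uniformly chosen cluster receives mechanism $k$. The first theorem follows from standard arguments.

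**Theorem 1 (Unbiased Estimation and Asymptotic Normality).** *Under Assumptions 1 and 2, $\widehat{\mathrm{OTE}}$ is unbiased if $\hat f$ is nonrandom.*

*Now let $J\to\infty$ with $n,q,\nu$ fixed and $J^{-1}\sum_j\max_{i,\mathbf z}Y_{ij}(\mathbf z)^4$ bounded. Suppose that $\hat f-f_J\to0$ in probability for a bounded nonrandom sequence $f_J$, and that the limits*
$$V=\lim\frac1J\sum_j\mathbb E\{T_j(f_J)-\mathrm{OTE}\}^2,\qquad \eta=\lim\frac1J\sum_j(\mathrm{OTE}_j-\mathrm{OTE})^2$$
*exist. Then $\sqrt J(\widehat{\mathrm{OTE}}-\mathrm{OTE})\to N(0,V-\eta)$ in distribution, and $\widehat V\to V$ in probability. For $\hat f=\widehat Y$ we may take $f_J=\overline Y$, and $V$ is then the limit of*
$$V(q,\nu)=\sum_{k:\,q_k>0}\frac{v_k}{q_k},\qquad v_k=(\nu_{k-1},-\nu_k)\,\Omega_k\,(\nu_{k-1},-\nu_k)^\top.\tag{2}$$

Thus $\widehat V$ is conservative, and it is consistent when own-treatment effects are constant. Equation (2) is the large-$J$ form of $C\,\mathbb E(\widehat D)C^\top$, the quantity on which JIM base their sample size formulas. For planning, we adopt the covariance structure implied by their simplifying assumption.

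**Assumption 3 (Planning Variances).** In the limit $J\to\infty$,
$$\Omega_k=\begin{pmatrix}\sigma_w^2/k&0\\0&\sigma_w^2/(n-k)\end{pmatrix}+\omega\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad\omega=\sigma_b^2-\frac{\sigma_w^2}{n},$$
where $\sigma_w^2=(1-r)\sigma^2>0$, $\sigma_b^2=r\sigma^2$, $0\le\rho\le1$, and $r>1/(n+1)$.

Here $\sigma_w^2$ is the within-cluster variance, $\sigma_b^2$ is the variance of the cluster means, and $r$ is JIM's intracluster correlation coefficient. The threshold $1/(n+1)$ also appears in their formulas, and exceeding it means that $\omega>0$. The parameter $\rho$ is the correlation between treated and control potential outcomes, so homogeneous effects give $\rho=1$. Assumption 3 is used only to compare designs. The validity of inference does not depend on it.

### 4.2 The Pólya design

The *Pólya design* with parameters $p\in(0,1)$ and $\theta>0$ draws
$$P_j\sim\mathrm{Beta}\{\theta p,\theta(1-p)\}$$
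and then treats the units of cluster $j$ independently with probability $P_j$. Its $q$ is beta-binomial, and $\lambda=1/(\theta+1)$. Bernoulli and cluster randomization are the limits $\theta\to\infty$ and $\theta\to0$.

We pair this design with the weights $\nu^\theta$ given by the beta-binomial distribution with parameters $(n-1,\ \theta p+1,\ \theta(1-p)+1)$. Lemma S2 shows that (1) then becomes
$$W_{ij}=\frac{\theta+1}{n\theta p(1-p)}\,(Z_{ij}-\widehat P_j),\qquad\widehat P_j=\frac{\theta p+K_j}{\theta+n}.\tag{3}$$

Equation (3) explains why dispersion helps. Bernoulli weights are centered at $p$, which leaves the cluster effects in the estimator. Centering at $K_j/n$ removes the cluster effects but lets spillovers back in. The Pólya design allows centering at the posterior mean $\widehat P_j$, which moves most of the way toward $K_j/n$ when $\theta$ is small relative to $n$, and it introduces no bias. The analysis uses $\widehat P_j$ even though $P_j$ is known.

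The design also has a simple regression interpretation. Let $(b_0,b_1,b_2)$ minimize the linear-in-means criterion
$$\sum_{i,j}\mathbb E\Big(Y_{ij}-b_0-b_1Z_{ij}-b_2\frac{S_{ij}}{n-1}\Big)^2.$$

**Theorem 2 (Characterization by Linear Regression).** *Suppose that Assumptions 1 and 2 hold and $0<\lambda<1$. Then $b_1=0$ for every population whose unit-level own-treatment effects all vanish if and only if the design is a Pólya design. In that case, $b_1=\mathrm{OTE}(\nu^\theta)$ and $b_2=\mathrm{PTE}(\nu^\theta)$ for every population.*

### 4.3 The optimal design

Define $\kappa>1$, $\theta^*$, and $V^*(p)$ by
$$\kappa^2=1+\frac{n(1+\rho)\omega}{2\sigma_w^2},\qquad\theta^*=\frac n{\kappa-1},\qquad V^*(p)=\frac{\sigma_w^2}{np(1-p)}\Big(1+\frac1{\theta^*}\Big)^2,$$
and write $V^*=V^*(1/2)$. For $\rho=1$, we have $\kappa=\sqrt{nr/(1-r)}$.

**Theorem 3 (Optimal Two-Stage Design).** *Suppose that Assumptions 1–3 hold and that $q$ supports $\nu$.*

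*(a) If $\rho=1$ and $q$ has treated proportion $p$, then $V(q,\nu)\ge V^*(p)$. Equality holds if and only if $q$ is the Pólya design with parameters $(p,\theta^*)$ and $\nu=\nu^{\theta^*}$.*

*(b) For every $\rho\in[0,1]$, we have $V(q,\nu)\ge V^*+2(1-\rho)\omega$. The Pólya design with parameters $(1/2,\theta^*)$ attains this bound within the factor*
$$1+\frac{2}{\theta^*(\theta^*+3)}.$$
*Moreover, for all sufficiently large $\theta$, the Pólya design with parameters $(1/2,\theta)$ has strictly smaller $V$ than the Bernoulli$(1/2)$ design with any $\nu$.*

For $\rho=1$, the outcomes within a cluster have the working covariance matrix $\Sigma=\sigma_w^2I+\omega\mathbf 1\mathbf 1^\top$. The optimal design satisfies
$$\mathrm{cov}(\mathbf Z_j)\ \propto\ \Sigma^{1/2}.$$
For fixed $r$, the optimal standard deviation of $P_j$ is of order $n^{-1/4}$. The treated proportion under Bernoulli randomization fluctuates only at order $n^{-1/2}$.

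### 4.4 Hypothesis testing and sample size formula

We reject $H_0:\mathrm{OTE}=0$ when $J\,\widehat{\mathrm{OTE}}^2/\widehat V>\chi^2_{1-\alpha}(1)$. Under the conditions of Theorem 1 with $V>0$, this test has asymptotic level at most $\alpha$, whatever the interference within clusters.

Theorem 3 concerns two-stage designs and linear estimators. We now remove both restrictions. Fix planning values with $\rho=1$, and let $\mathcal P_J(\tau)$ consist of the populations
$$Y_{ij}(\mathbf z)=u_{ij}+\tau z_i+\gamma\sum_{l\ne i}z_l\tag{4}$$
that satisfy two conditions:

- $|\gamma|\le1$ and $(nJ)^{-1}\sum_{i,j}u_{ij}^4\le4\sigma^4$;
- the average within-cluster variance of $u$ and the variance of its cluster means are within $J^{-1/4}$ of $\sigma_w^2$ and $\sigma_b^2$, respectively.

An *experiment* is any randomized assignment rule together with any test. Assignments may be dependent across clusters, and $\mathbf Z_j$ may depend on the outcomes of clusters $1,\dots,j-1$. No baseline covariates are available.

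**Theorem 4 (Optimality Among All Experiments).** *Let $\mu_J=h/\sqrt J$ with $h>0$. Consider any sequence of experiments whose maximum rejection probability over $\mathcal P_J(0)$ is at most $\alpha+o(1)$. Its minimum power over $\mathcal P_J(\mu_J)\cup\mathcal P_J(-\mu_J)$ is at most*
$$\Pr\{\chi^2(1;h^2/V^*)>\chi^2_{1-\alpha}(1)\}+o(1),$$
*where $\chi^2(1;x)$ has one degree of freedom and noncentrality $x$. The Pólya design with parameters $(1/2,\theta^*)$ and the above test with $\hat f=\widehat Y$ attain this bound.*

The competing experiments need only be valid under the linear model (4). Hence robustness to arbitrary interference within clusters costs nothing in this comparison.

Let $\Lambda(\alpha,\beta)$ be the noncentrality that gives power $1-\beta$, so that $\Lambda(0.05,0.2)\approx7.85$. For a small homogeneous effect $\mu$, Theorem 4 gives the asymptotically necessary and sufficient number of clusters:
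$$J\ \ge\ \Lambda(\alpha,\beta)\cdot\frac{4\sigma^2}{n\mu^2}\left(\frac{n-1}n\sqrt{1-r}+\sqrt{\frac rn}\right)^2.\tag{5}$$

Suppose instead that there are finitely many cluster sizes, each with a positive share of the clusters and its own planning values. One then uses the optimal design within each size class and pools the estimates by inverse variance. The proof of Theorem 4 applies with $J/V^*$ replaced by $\sum_j1/V_j^*$.

### 4.5 Comparison with other designs

Let $\rho=1$ and $p=1/2$. The Bernoulli design replaces the squared factor in (5) by $1-(1-r)/n$. Treating exactly half of every cluster replaces it by $1-r$, but that design estimates $\tau-\gamma$ rather than $\tau$. As $n$ grows, the Pólya design saves a fraction $r$ of the clusters needed under Bernoulli randomization. It thus recovers the entire benefit of blocking, without the bias.

To bring in spillover effects, consider estimators $\sum_{z,k}c(z,k)\widehat Y(z,k)$ based on mechanisms with $q_k>0$. As in (2), the planning variance is $\sum_kc_k^\top\Omega_kc_k/q_k$, where $c_k=(c(1,k),c(0,k))^\top$. Define
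$$\psi(\lambda,x)=\frac{\sigma_w^2}{n^2p(1-p)}\left\{\frac{n-1}{1-\lambda}+\frac{x^2}{1+(n-1)\lambda}\right\}.$$

**Theorem 5 (Efficiency Frontier).** *Suppose that Assumptions 1–3 hold with $\rho=1$, and fix $p$. Consider a design with $-1/(n-1)<\lambda<1$, and two estimators of the above form whose targets equal $\tau$ and $(n-1)\gamma$ in every population (4). Their planning variances are at least*
$$\psi(\lambda,\kappa)\qquad\text{and}\qquad\psi\{\lambda,(n-1)\kappa\}.$$
*Under a Pólya design, the plug-in estimators of $\mathrm{OTE}(\nu^\theta)$ and $\mathrm{PTE}(\nu^\theta)$ attain both bounds. The Pareto-optimal pairs of variances are exactly those of the Pólya designs with*
$$\frac n{(n-1)\kappa-1}\le\theta\le\frac n{\kappa-1}.$$

The tradeoff described by JIM and by Baird et al. (2018) therefore begins only at $\theta^*$, once the direct effect is required to be free of spillovers. Up to that point, more dispersion improves both estimates.

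The gain does not require an accurate planning value. A design tuned to $\kappa_0$ has OTE variance proportional to $(n-1+\kappa_0)(n-1+\kappa^2/\kappa_0)$. It beats Bernoulli randomization whenever $1<\kappa_0<\kappa^2$.

### 4.6 Number of treatment assignment mechanisms

The Pólya design uses all $n+1$ mechanisms, whereas applications typically use only a few. Let $V_m^*$ be the infimum of $V(q,\nu)$ over all $q$ with at most $m$ mechanisms and all $\nu$ that they support.

**Theorem 6 (Efficiency with $m$ Mechanisms).** *Suppose that Assumptions 1–3 hold with $\rho=1$ and fixed $r\in(0,1)$. If $n\to\infty$ and $m/\kappa\to t\in(0,\infty)$, then $V^*/V_m^*\to e^2$, where $e\in(0,1)$ is the unique solution of*
$$t=\frac{\arccos(-e)}{\sqrt{1-e^2}}-\frac\pi2.$$

In the limit, 50% efficiency takes about $1.8\kappa$ mechanisms and 90% efficiency takes about $7.3\kappa$. By monotonicity in $m$, the efficiency tends to zero if $m=o(\sqrt n)$. It tends to one if and only if $m/\sqrt n\to\infty$.

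## 5 Numerical Illustration

We return to the insurance experiment and use the planning values reported by JIM. These are $(\sigma^2,r)=(0.175,0.42)$ for midline hospitalization and $(0.180,0.11)$ for endline hospitalization. Table 1 evaluates the formulas for $n=20$, which is close to the actual average, and for $n=100$.

**Table 1.** Clusters required to detect an own-treatment effect of two percentage points, with $\alpha=0.05$, power 0.8, $p=1/2$, and $\rho=1$. The last column is the PTE variance under the Pólya design relative to the Bernoulli design.

| Outcome | $n$ | $\theta^*$ | Bernoulli | Pólya | PTE variance ratio |
|---|---|---|---|---|---|
| Midline | 20 | 7.1 | 667 | 518 | 0.30 |
| Midline | 100 | 13.3 | 137 | 93 | 0.13 |
| Endline | 20 | 35.0 | 675 | 666 | 0.66 |
| Endline | 100 | 39.8 | 141 | 133 | 0.29 |

For the midline outcome with $n=20$, treatment probabilities should be drawn from approximately $\mathrm{Beta}(3.6,3.6)$. This saves 22% of the villages. At a given $J$, it also reduces the variance of the spillover estimate by 70%. The saving is small for the endline outcome because its intracluster correlation is low, although the spillover estimate still improves substantially.

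## 6 Concluding Remarks

We have shown that, with clustered outcomes, the most efficient way to separate own-treatment effects from spillovers is to overdisperse the number treated according to a beta-binomial distribution. Exact optimality is established for $\rho=1$. For $\rho<1$, Theorem 3 gives near-optimality in terms of the conservative variance. When the own-treatment effect varies with the number of treated peers, the estimand depends on $\nu$, which should then be reported.

Two questions remain. First, the Cauchy–Schwarz bound behind Theorem 3 holds for any outcome covariance matrix, and we do not know for which spatial or nested structures binary assignments can attain it. Second, a known small bound on spillovers would allow some bias to be traded for variance, which may change the optimal design.

## Supplementary Appendix

### S1 Lemmas

We drop the cluster index where possible. Let $\mathbf X=\mathbf Z-p\mathbf 1$, $H=\mathbf 1\mathbf 1^\top/n$, $H^\perp=I-H$, and
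$$\Sigma=\sigma_w^2I+\tfrac12(1+\rho)\omega\mathbf 1\mathbf 1^\top=\sigma_w^2(H^\perp+\kappa^2H).$$

**Lemma S1.** *If $q$ supports $\nu$, then for every function $g$ on $\{0,1\}^n$,*
$$\mathbb E\{W_ig(\mathbf Z)\}=\frac1n\sum_s\nu_s\binom{n-1}s^{-1}\sum_{|\mathbf z_{-i}|=s}\{g(1,\mathbf z_{-i})-g(0,\mathbf z_{-i})\}.$$
*In particular, $\mathbb E(W_i\mid\mathbf Z_{-i})=0$ and $\mathbb E(\mathbf W\mathbf X^\top)=I/n$.*

*Proof.* A vector with $k$ ones has probability $q_k/\binom nk$. Also,
$$(s+1)\binom n{s+1}=(n-s)\binom ns=n\binom{n-1}s.$$
Hence, for $|\mathbf z_{-i}|=s$, equation (1) gives
$$\Pr(\mathbf Z=\mathbf z)\,W_i(\mathbf z)=\frac{(2z_i-1)\nu_s}{n\binom{n-1}s}.$$
If $\mathbf z$ has probability zero, then $\nu_s=0$ and both sides are read as zero. Summing against $g$ proves the identity. For the two consequences, take $g$ free of $z_i$, and then $g=z_l-p$. ∎

**Lemma S2.** *Fix $p\in(0,1)$ and $\theta>0$, and let $\widehat P=(\theta p+K)/(\theta+n)$. A two-stage design satisfies $\mathbb E(Z_i-\widehat P\mid S_i)=0$ if and only if it is the Pólya design with parameters $(p,\theta)$. For this design and $\nu=\nu^\theta$, the weights (1) equal (3).*

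*Proof.* Put $\hat p_k=(\theta p+k)/(\theta+n)\in(0,1)$. The event $S_i=s$ splits into $\{Z_i=1,K=s+1\}$ and $\{Z_i=0,K=s\}$. The condition is therefore equivalent to
$$(s+1)\,q_{s+1}(1-\hat p_{s+1})=(n-s)\,q_s\,\hat p_s,\qquad s=0,\dots,n-1.\tag{S1}$$
This recursion has exactly one solution among probability vectors.

Under the Pólya design, $\hat p_k=\mathbb E(P\mid K=k)$. Both sides of (S1) then equal
$$n\binom{n-1}s\mathbb E\{P^{s+1}(1-P)^{n-s}\}=d\,\nu_s^\theta,\qquad d=n\,\mathbb E\{P(1-P)\}=\frac{n\theta p(1-p)}{\theta+1}.$$
So the Pólya design is that solution. Substituting the two expressions for $\nu_s^\theta$ into (1) gives $W_i=(Z_i-\widehat P)/d$. ∎

In vector form, (3) reads
$$\mathbf W=\frac1d\Big(H^\perp\mathbf X+\frac\theta{\theta+n}H\mathbf X\Big).\tag{S2}$$

**Lemma S3.** *Consider a design with $-1/(n-1)<\lambda<1$. For a vector $\mathbf w=\mathbf w(\mathbf Z)$, put $\ell_1=\mathbb E(\mathbf w^\top H^\perp\mathbf X)$ and $\ell_2=\mathbb E(\mathbf w^\top H\mathbf X)$. Then*
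$$\mathbb E(\mathbf w^\top\Sigma\mathbf w)\ge\frac{\sigma_w^2}{p(1-p)}\left\{\frac{\ell_1^2}{(n-1)(1-\lambda)}+\frac{\kappa^2\ell_2^2}{1+(n-1)\lambda}\right\}.$$
*Equality holds if $\mathbf w$ is a fixed linear combination of $H^\perp\mathbf X$ and $H\mathbf X$.*

*Proof.* The left side equals $\sigma_w^2(\mathbb E\|H^\perp\mathbf w\|^2+\kappa^2\,\mathbb E\|H\mathbf w\|^2)$. Apply the Cauchy–Schwarz inequality to each term, using
$$\mathbb E\|H^\perp\mathbf X\|^2=p(1-p)(n-1)(1-\lambda),\qquad\mathbb E\|H\mathbf X\|^2=p(1-p)\{1+(n-1)\lambda\}.\qquad∎$$

### S2 Proofs of the Theorems

#### S2.1 Proof of Theorem 1

Apply Lemma S1 to $g(\mathbf z)=Y_{ij}(\mathbf z)-f(z_i,|\mathbf z|)$ and sum over $i$. This gives $\mathbb E\,T_j(f)=\mathrm{OTE}_j$ for nonrandom $f$.

The variables $T_j(f_J)$ are independent, and their average fourth moment is bounded. Their average variance tends to $V-\eta$. Lyapunov's theorem gives the normal limit of their mean, with Chebyshev's inequality covering the case $V=\eta$. Chebyshev's inequality also shows that their sample variance tends to $V$.

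Since $T_j(f)$ is affine in $f$, we can write
$$T_j(\hat f)-T_j(f_J)=(\hat f-f_J)^\top\xi_j,$$
where $\xi_j$ is a bounded function of $K_j$ of fixed dimension. It has mean zero because $\mathbb E\,T_j(f)$ does not depend on $f$. Replacing $f_J$ by $\hat f$ therefore changes the sample mean by $o_p(J^{-1/2})$ and the sample variance by $o_p(1)$.

Finally, $\widehat Y(z,k)-\overline Y(z,k)\to0$ in probability whenever $q_k>0$, by Chebyshev's inequality. On the event $K_j=k$,
$$T_j(\overline Y)-\mathrm{OTE}=q_k^{-1}\big[\nu_{k-1}\{\widehat Y_j(1)-\overline Y(1,k)\}-\nu_k\{\widehat Y_j(0)-\overline Y(0,k)\}\big].$$
Squaring, taking expectations, and averaging over $j$ gives (2). ∎

#### S2.2 Proof of Theorem 2

Put $\theta=1/\lambda-1$. Under any two-stage design with moments $(p,\lambda)$, the best linear predictor of $Z_i$ from $S_i$ is $(\theta p+S_i)/(\theta+n-1)$. Its residual is a positive multiple of $Z_i-\widehat P$. Thus $b_1$ is a positive multiple of $\sum_{i,j}\mathbb E\{(Z_{ij}-\widehat P_j)Y_{ij}\}$. If $b_1=0$ for all populations of the form $Y_{ij}=g(S_{ij})$, Lemma S2 shows that the design is Pólya.

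Conversely, take the Pólya design and put $U_i=\sum_{l\ne i}W_l$. By (3), both $W_i$ and $U_i$ are affine functions of $(Z_i,S_i)$. By Lemma S1, their expected products with the regressors $(1,Z_i,S_i/(n-1))$ are $(0,1/n,0)$ and $(0,0,1/n)$, respectively. The normal equations then give
$$b_1=\frac1J\sum_{i,j}\mathbb E(W_{ij}Y_{ij}),\qquad b_2=\frac1J\sum_{i,j}\mathbb E(U_{ij}Y_{ij})=\frac1J\sum_{l,j}\mathbb E\Big(W_{lj}\sum_{i\ne l}Y_{ij}\Big).$$
By Lemma S1, these equal $\mathrm{OTE}(\nu^\theta)$ and $\mathrm{PTE}(\nu^\theta)$. ∎

#### S2.3 Proof of Theorem 3

Let $A=\nu_{K-1}/q_K$ and $B=\nu_K/q_K$. Then $\mathbb EA=\mathbb EB=1$, $\mathbf 1^\top\mathbf W=A-B$, and $\|\mathbf W\|^2=A^2/K+B^2/(n-K)$. We also have
$$A^2+B^2-2\rho AB=\tfrac12(1+\rho)(A-B)^2+\tfrac12(1-\rho)(A+B)^2.$$
Substituting Assumption 3 into (2) therefore yields
$$V(q,\nu)=\mathbb E(\mathbf W^\top\Sigma\mathbf W)+\tfrac12(1-\rho)\,\omega\,\mathbb E(A+B)^2.\tag{S3}$$

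By Lemma S1 and the Cauchy–Schwarz inequality,
$$\frac{\mathrm{tr}\,\Sigma^{1/2}}n=\mathbb E\{(\Sigma^{1/2}\mathbf W)^\top\mathbf X\}\le\{\mathbb E(\mathbf W^\top\Sigma\mathbf W)\}^{1/2}\{np(1-p)\}^{1/2}.$$
The left side is $\sigma_w(n-1+\kappa)/n=\sigma_w(1+1/\theta^*)$. Hence
$$\mathbb E(\mathbf W^\top\Sigma\mathbf W)\ge V^*(p).\tag{S4}$$

Equality holds exactly when $\mathbf W$ is almost surely a constant positive multiple of $H^\perp\mathbf X+\kappa^{-1}H\mathbf X$. Since $\kappa^{-1}=\theta^*/(\theta^*+n)$, this vector is $\mathbf Z-\widehat P\mathbf 1$ with $\theta=\theta^*$. By (S2), the stated Pólya design attains equality.

Conversely, equality and Lemma S1 imply $\mathbb E(Z_i-\widehat P\mid S_i)=0$, so Lemma S2 identifies $q$. The weights are then proportional to (3). Thus $\nu$ is proportional to $\nu^{\theta^*}$, and hence equal to it. This proves (a).

The lower bound in (b) follows from (S3), (S4), $V^*(p)\ge V^*$, and $\mathbb E(A+B)^2\ge4$.

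Now take a Pólya design with $p=1/2$, so that $A=K(1-\widehat P)/d$ and $B=(n-K)\widehat P/d$. Put $\epsilon=(\theta+1)/\{n(\theta+n)\}\in(0,1)$. We have
$$A-B=\frac{\theta(K-n/2)}{d(\theta+n)},\qquad\mathrm{var}(K)=\frac{n(\theta+n)}{4(\theta+1)},$$
so $\mathbb E(A-B)^2=4\epsilon$. Next, we use the identities
$$\mathbb E\{P(1-P)\mid K\}=\frac{\theta+n}{\theta+n+1}\widehat P(1-\widehat P),\qquad\mathbb E\{K(n-K)\mid P\}=n(n-1)P(1-P).$$
They give
$$\mathbb E(AB)=\frac{(n-1)(\theta+n+1)}{n(\theta+n)}\cdot\frac{\mathbb E\{P^2(1-P)^2\}}{[\mathbb E\{P(1-P)\}]^2}=(1-\epsilon)\frac{(\theta+1)(\theta+2)}{\theta(\theta+3)}.$$
Therefore
$$\mathbb E(A+B)^2=\mathbb E(A-B)^2+4\,\mathbb E(AB)=4+\frac{8(1-\epsilon)}{\theta(\theta+3)}.\tag{S5}$$
Inserting (S5) into (S3) at $\theta=\theta^*$ gives the stated factor.

For the last claim, Lemma S1 shows that $\mathbf W$ always has $(\ell_1,\ell_2)=((n-1)/n,\,1/n)$. By Lemma S3, the Bernoulli design has $V\ge\psi(0,\kappa)+2(1-\rho)\omega$ for every $\nu$. By (S2), Lemma S3, and (S5), the Pólya design has
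$$V=\psi(\lambda,\kappa)+2(1-\rho)\omega+O(\lambda^2)\quad\text{as }\lambda=1/(\theta+1)\to0.$$
The derivative of $\psi(\lambda,\kappa)$ at $\lambda=0$ is a positive multiple of $1-\kappa^2$, which is negative. ∎

#### S2.4 Proof of Theorem 4

Let $\lambda^*=1/(\theta^*+1)$ and $R=(1-\lambda^*)I+\lambda^*\mathbf 1\mathbf 1^\top$. Since $1+(n-1)\lambda^*=\kappa(1-\lambda^*)$, we have $R=(1-\lambda^*)\Sigma^{1/2}/\sigma_w$.

For $\tau\in\{0,\mu_J,-\mu_J\}$, draw a population by setting
$$\mathbf Y_j(\mathbf z)=\boldsymbol\varepsilon_j+\tau R(\mathbf z-\tfrac12\mathbf 1),\qquad\boldsymbol\varepsilon_j\overset{\text{iid}}\sim N(0,\Sigma).$$
This has the form (4) with $\gamma=\lambda^*\tau$, and $u_{ij}$ differs from $\varepsilon_{ij}$ by a common constant of order $J^{-1/2}$. The two empirical variances of $u$ are within $O_p(J^{-1/2})$ of $\sigma_w^2$ and $\sigma_b^2$. Moreover, $\mathbb E\varepsilon_{ij}^4=3(\sigma_w^2+\omega)^2<4\sigma^4$. The population therefore lies in $\mathcal P_J(\tau)$ with probability tending to one.

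Let $Q_\tau$ be the resulting law of the observed data. The test has level at most $\alpha+o(1)$ under $Q_0$. Its minimum power is at most its rejection probability under $(Q_{\mu_J}+Q_{-\mu_J})/2$, plus $o(1)$.

Put $\mathbf a_j=R(\mathbf Z_j-\frac12\mathbf 1)$. For every possible assignment,
$$\mathbf a_j^\top\Sigma^{-1}\mathbf a_j=\frac{(1-\lambda^*)^2}{\sigma_w^2}\,\|\mathbf Z_j-\tfrac12\mathbf 1\|^2=\frac{n(1-\lambda^*)^2}{4\sigma_w^2}=\frac1{V^*}.$$
Given $\mathbf Z_j$ and the data of earlier clusters, $\mathbf a_j^\top\Sigma^{-1}\mathbf Y_j$ is thus $N(\tau/V^*,1/V^*)$ under $Q_\tau$. This law does not depend on the conditioning variables, so
$$M=\sqrt{V^*/J}\,\sum_j\mathbf a_j^\top\Sigma^{-1}\mathbf Y_j\ \sim\ N\big(\tau\sqrt{J/V^*},\,1\big).$$

The assignment probabilities cancel from the likelihood ratio, leaving
$$\frac{dQ_{\pm\mu_J}}{dQ_0}=\exp\Big(\pm\frac{hM}{\sqrt{V^*}}-\frac{h^2}{2V^*}\Big).$$
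The likelihood ratio of the mixture is increasing in $|M|$. The Neyman–Pearson lemma and continuity in $\alpha$ give the bound.

For attainment, take any sequence of populations in $\mathcal P_J(0)$ or $\mathcal P_J(\pm\mu_J)$. The variance formulas of simple random sampling show that Assumption 3 holds with $\rho=1$. Also, $\mathrm{OTE}_j=\tau$ for all $j$. Theorems 1 and 3 apply with $\eta=0$ and $V=V^*$, which gives the stated limiting level and power. Since the sequence was arbitrary, the convergence is uniform. ∎

#### S2.5 Proof of Theorem 5

Associate with $c$ the weights $w_i=c(1,K)/(Kq_K)$ for treated units and $w_i=c(0,K)/\{(n-K)q_K\}$ for control units. For $\rho=1$, the planning variance is $\mathbb E(\mathbf w^\top\Sigma\mathbf w)$. Under (4), the target is
$$\mathbb E\,\mathbf w^\top\big[\bar u\mathbf 1+(\tau-\gamma)H^\perp\mathbf Z+\{\tau+(n-1)\gamma\}H\mathbf Z\big],$$
where $\bar u$ is the mean of the $u_{ij}$.

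Both targets require $\mathbb E(\mathbf w^\top\mathbf 1)=0$. The target $\tau$ further requires $(\ell_1,\ell_2)=(n-1,1)/n$. The target $(n-1)\gamma$ requires $(\ell_1,\ell_2)=(1-n,n-1)/n$. Lemma S3 now gives the two bounds.

Under a Pólya design, the plug-in estimators of the OTE and PTE have weights $\mathbf W$ and $\mathbf U=(\mathbf 1\mathbf 1^\top-I)\mathbf W$, as in Section S2.2. By (S2), both are linear combinations of $H^\perp\mathbf X$ and $H\mathbf X$. Both bounds are therefore attained.

The function $\psi(\cdot,x)$ is strictly convex, with minimizer $\lambda(x)=(x-1)/(n-1+x)$. Outside the interval $[\lambda(\kappa),\lambda((n-1)\kappa)]\subset(0,1)$, moving $\lambda$ toward the interval lowers both bounds. Inside it, one bound strictly increases while the other strictly decreases. Finally, $\lambda(x)$ corresponds to $\theta=n/(x-1)$. ∎

#### S2.6 Proof of Theorem 6

*Reduction.* For fixed $\nu$, the Cauchy–Schwarz inequality gives $\min_qV(q,\nu)=(\sum_k\sqrt{v_k})^2$, attained at $q_k\propto\sqrt{v_k}$. This $q$ uses exactly the mechanisms with $\nu_{k-1}+\nu_k>0$, which every supporting design must use. Call these mechanisms active.

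Put $V_0=4\sigma_w^2/n$ and $\delta=2/\sqrt{\kappa^2-1}$. Then $V^*/V_0\to1$, $\delta\to0$, and $m\delta\to2t$. Let $a_k=(\nu_{k-1}+\nu_k)/2$ and $b_k=(\nu_{k-1}-\nu_k)/\delta$. By Assumption 3,
$$\frac{v_k}{V_0}=\frac n4\Big(\frac{\nu_{k-1}^2}k+\frac{\nu_k^2}{n-k}\Big)+b_k^2\ \ge\ a_k^2+b_k^2.$$
For $|k-n/2|\le m=O(\sqrt n)$, the left side equals $\{1+o(1)\}(a_k^2+b_k^2)$ uniformly, because $(\nu_{k-1}^2+\nu_k^2)/2=a_k^2+\delta^2b_k^2/4$.

Let $F(\nu)=\sum_k(a_k^2+b_k^2)^{1/2}$. It suffices to show that $F\ge1/e-o(1)$ whenever at most $m$ mechanisms are active, and that this value can be approached with active mechanisms near $n/2$.

*An auxiliary curve.* For $\zeta\in(0,1)$ and $|\phi|\le\pi/2$, set
$$x(\phi)=\int_{-\pi/2}^{\phi}\frac{\zeta\cos u}{1-\zeta\cos u}\,du,\qquad G=\zeta\sin\phi,\qquad y=\frac1{1-\zeta\cos\phi}.$$
We view $G$ and $y$ as functions of $x\in[0,L(\zeta)]$, where
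$$L(\zeta)=x(\pi/2)=\frac{2\arccos(-\zeta)}{\sqrt{1-\zeta^2}}-\pi.$$
The function $L$ increases continuously and strictly from $0$ to $\infty$, so $e$ is the unique solution of $L(e)=2t$.

We have $G'=1-\zeta\cos\phi$. Hence $G$ is continuously differentiable on the closed interval, and
$$(1-G')^2+G^2=\zeta^2.\tag{S6}$$
The function $y$ equals one at both ends. It is continuous, piecewise monotone, and smooth in the interior, so it is absolutely continuous. From $y'=-y\tan\phi$ we obtain $(yG)'=y-\zeta(y^2+y'^2)^{1/2}$. Integration gives
$$\int y\,dx=\zeta\Big\{2+\int(y^2+y'^2)^{1/2}dx\Big\}.\tag{S7}$$

*Lower bound.* Fix $\zeta>e$, so that $m\delta\le L(\zeta)$ for large $n$. Consider a maximal run $k_0,\dots,k_1$ of consecutive active mechanisms. Then $\nu_{k_0-1}=\nu_{k_1}=0$. Put $G_k=G\{(k-k_0+1)\delta\}$ for $k_0-1\le k\le k_1$. For each $k$ in the run,
$$a_k\Big(1-\frac{G_k-G_{k-1}}\delta\Big)+b_k\,\frac{G_{k-1}+G_k}2=a_k-\frac{\nu_kG_k-\nu_{k-1}G_{k-1}}\delta.$$
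The last term telescopes to zero over each run. The right sides therefore sum to $\sum_ka_k=1$ over all runs.

By (S6), the uniform continuity of $G$ and $G'$, and the Cauchy–Schwarz inequality, the left side is at most $\{\zeta+o(1)\}(a_k^2+b_k^2)^{1/2}$, uniformly in $k$ and $\nu$. Thus $F(\nu)\ge1/\zeta-o(1)$. Now let $\zeta\downarrow e$.

*Upper bound.* Fix $\zeta<e$. Set $\nu_{\lfloor n/2\rfloor+i}=\delta\,y(i\delta)$ for $0\le i\le\lfloor L(\zeta)/\delta\rfloor$, and set $\nu_s=0$ otherwise. For large $n$, at most $m$ mechanisms are active, all within $m$ of $n/2$. Also, $\sum_s\nu_s\to\int y\,dx$.

The two end terms of $F(\nu)$ each tend to one. Each other pair $(a_k,b_k)$ equals the integral of $(y,-y')$ over the corresponding cell of length $\delta$, up to a uniform error $o(\delta)$. The triangle inequality gives
$$F(\nu)\le2+\int(y^2+y'^2)^{1/2}dx+o(1).$$
After normalizing $\nu$ to sum to one, (S7) yields $F\le1/\zeta+o(1)$. Letting $\zeta\uparrow e$ completes the proof. ∎
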